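# Loss Minimization and Mean Estimation with Optimal Confidence Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the computational cost of sub-Gaussian confidence bounds when only variances are controlled. Mean estimators with such bounds exist in every norm, and in the Euclidean norm they run in polynomial time. We show that in general they cannot run in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even though the data are i.i.d. and uncorrupted. For instance, it is NP-hard to choose an entry of small mean in each row of a random matrix so that the total excess loss is within any constant factor of the sub-Gaussian bound. We also determine the best polynomial-time rate for mean estimation in efficiently computable norms. In effective dimension $d$, the coefficient of $\log(1/\delta)$ in the squared error is essentially $\sqrt d$, compared with $d$ for the metric median-of-means and $1$ for unrestricted estimators. This lower bound holds even for norms within a factor $1+\varepsilon$ of a Hilbert norm. The core technique is a reduction in which typical samples from a known distribution form a large deviation of a second distribution, defined by an unknown satisfying assignment.

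## 1. Introduction

The sample mean of Gaussian data sets a natural standard for confidence bounds. Suppose that each linear functional of unit dual norm has variance at most $\sigma^2$, and that the effective dimension is $d$. With $n$ observations, the squared error is then of order at most

$$\frac{\sigma^2\,(d+\log(1/\delta))}{n} \tag{1}$$

with probability $1-\delta$. The price of confidence is added to the price of dimension. For heavy-tailed data the sample mean has no comparable guarantee, and much work has gone into finding estimators that do.

Hsu and Sabato (2016), building on Nemirovsky and Yudin (1983), gave a method that applies in any metric space and needs only evaluations of distances. Minsker (2015) gave a related method for Banach spaces. Their bounds have the product $d\log(1/\delta)$ in place of the sum in (1). Lugosi and Mendelson (2019a,b) then showed that the sum is statistically attainable, in Euclidean space and in general norms; see also Depersin and Lecué (2022). For the Euclidean norm, Hopkins (2020) attained it in polynomial time. For general norms, the algorithm of Cherapanamjeri et al. (2020) attains it in time polynomial in $1/\delta$, and hence exponential in the quantity that appears in the bound. This leaves the question of whether one method can be general, efficient and statistically optimal.

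This work gives a negative answer, assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The obstruction appears already for the matrix norm $\sum_i\max_j|x_{ij}|$. It also appears for a loss minimization problem whose empirical risk minimizer is found by taking the minimum of each row of a matrix. Over all efficiently computable norms we identify the size of the obstruction: the coefficient of $\log(1/\delta)$ can be lowered from $d$ to $\sqrt d$, and lowering the exponent further is NP-hard.

The technique rests on a simple observation. An estimator with a very small failure probability must be correct on samples that are far from typical. A reduction therefore does not need to sample from the distribution whose mean is being estimated, and that distribution may depend on an NP witness which the reduction does not know. We arrange that an accurate answer reveals whether the witness exists.

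Earlier evidence of hardness is of other kinds. Cherapanamjeri et al. (2020) prove low-degree lower bounds for a subproblem that arises in median-of-means covariance estimation. Bhattiprolu et al. (2021) study the hardness of maximizing quadratic forms over convex bodies, including balls of mixed norms. Such results obstruct the computation of $\sigma^2$, but an estimator is not obliged to compute it. The closest work is that of Hopkins and Li (2019), who reduce directly to Euclidean mean estimation under contamination and a resilience assumption. They identify the need for a *unique* planted set, and obtain it by assuming a nonstandard strengthening of the small-set expansion hypothesis. We also need uniqueness, and we derive it from satisfiability. Hardness under contamination does not by itself imply hardness for clean samples (compare Cherapanamjeri and Lee, 2024). To our knowledge, the results below are the first NP-hardness results for attaining sub-Gaussian confidence bounds from clean i.i.d. data.

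## 2. Overview of Main Results

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\delta=e^{-t}$, where $t\ge7$ is an integer. We use $\log$ for the binary logarithm in the constructions. All spaces are finite-dimensional. The Euclidean norm is $|\cdot|$, and the dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. A norm is *$(1+\varepsilon)$-Hilbertian* if some Hilbert norm $|\cdot|_\circ$ satisfies $|x|_\circ\le\|x\|\le(1+\varepsilon)|x|_\circ$ for all $x$.

The *weak variance* of a random vector $X$ is $\sup_{\|v\|_*\le1}\operatorname{Var}\langle v,X\rangle$. For $d\ge1$, let $\mathcal P(\sigma,d)$ consist of the distributions with weak variance at most $\sigma^2$ whose mean $\mu$ satisfies

$$\mathbb E\Big\|\frac1m\sum_{i=1}^mX_i-\mu\Big\|^2\le\frac{\sigma^2d}{m}\qquad\text{for all }m\ge1 .$$

In a Hilbert space with covariance $\Sigma$, one may take $\sigma^2=\|\Sigma\|_{\rm op}$ and $d=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.

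Algorithms may be randomized. They receive the sample, the parameters $t,\sigma^2,d$, and a description of the norm. Failure probabilities are over both the sample and the internal randomness. Running time is measured in the bit length of the input. Our lower bounds use only finitely supported distributions with rational atoms and probabilities, and we ignore the exponentially small error incurred in sampling from them.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

### 2.2 Row Selection

Let $X$ be a random $M\times K$ matrix. Think of $M$ tasks with $K$ actions each, where one observation shows the cost of every action in every task. A *selection* $w\in[K]^M$ has expected loss

$$L(w)=\mathbb E\sum_{i=1}^MX_{i,w_i},\qquad L_\star=\min_wL(w).$$

The associated norm is $\|x\|_{\infty,1}=\sum_i\max_j|x_{ij}|$. If the weak variance in this norm is at most $\sigma^2$, then so is the variance of the loss of each selection. Apply the scalar median-of-means to all $K^M$ selections and keep the one with the smallest estimate. By a union bound, with probability at least $1-e^{-t}$,

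$$L(\hat w)-L_\star=O\Big(\sigma\sqrt{\frac{M\ln K+t}{n}}\Big), \tag{2}$$

provided $n$ exceeds a constant multiple of $M\ln K+t$.

**Theorem 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm guarantees (2), whatever the constant. This remains true if all losses lie in $[0,1]$ and $M\ln K$ is replaced by any polynomial in $MK$. The same holds for estimating $\mathbb EX$ to this accuracy in $\|\cdot\|_{\infty,1}$.*

The full statement, Theorem 10 in Section 5, also gives an almost polynomial gap under a quasi-polynomial hardness assumption.

### 2.3 Mean Estimation in Nearly Hilbertian Norms

When the norm is part of the input, we obtain matching upper and lower bounds.

**Theorem 2.** *In any efficiently computable norm, a polynomial-time estimator has squared error*

$$O\Big(\frac{\sigma^2(d+\sqrt d\,t)}{n}\Big)$$

*over $\mathcal P(\sigma,d)$ with probability $1-e^{-t}$, once $n$ exceeds a constant multiple of $\sqrt d\,t$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no $\varepsilon>0$ can $\sqrt d$ be replaced by $d^{1/2-\varepsilon}$, even for $(1+\varepsilon)$-Hilbertian norms.*

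Theorems 7 and 8 in Section 4 give the details. Under rETH they also determine the logarithmic factor: for $t\ge d$, the best polynomial-time squared error has order $\sigma^2\sqrt d\,t/(n\log d)$.

### 2.4 Further Applications and Comparisons

Section 6 derives NP-hardness of mean estimation under contamination from the same constructions. Section 7 compares the known guarantees and describes the range of $\delta$ that the lower bounds concern.

## 3. The Core Techniques

We begin with a scalar example. We then isolate the geometric property that turns an estimator into a decision procedure.

### 3.1 Warm-up: A Rare Outcome

The following change of measure is standard. Arguments of this type underlie the statistical lower bounds of Devroye et al. (2016).

**Proposition 3.** *Suppose $n\,\mathrm{KL}(Q\|P)\le t/10$. If an algorithm given $n$ samples from $P$ has its output in a set $A$ with probability at least $1-e^{-t}$, then given $n$ samples from $Q$ it has its output in $A$ with probability at least $4/5$.*

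*Proof.* Let $a$ and $b$ be the probabilities of missing $A$ under $Q$ and $P$. By data processing,

$$\frac t{10}\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge at-\ln2 .$$

Since $t\ge7$, this gives $a\le1/5$. ∎

Let $P$ and $Q$ be Bernoulli distributions with means $\gamma\eta$ and $\eta$, where $\gamma$ is small. The proposition applies with $t/n$ of order $\eta\ln(1/\gamma)$. The sub-Gaussian error for $P$ is then of order $\eta\sqrt{\gamma\ln(1/\gamma)}$, far below $\eta$. So an estimator that is told the variance of $P$, but is fed samples from $Q$, must in effect discard the ones. On the line it is clear which points to discard. In higher dimensions we will make this hard to determine.

### 3.2 Generalization to Arbitrary Norms

Let $(x_\omega)_{\omega\in\Omega}$ be a finite family of vectors in a normed space, and let $\omega$ be uniform on $\Omega$. Fix rational $\gamma\in(0,1/4]$ and $\eta\in(0,1/2]$.

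**Definition 4.** The family is *flat* if $\mathbb E\langle v,x_\omega\rangle^2\le\gamma\eta$ whenever $\|v\|_*\le1$. It is *planted* if there is a set $S\subset\Omega$ of probability $\eta$ such that $\|\mathbb E[x_\omega\mathbf 1_S]\|\ge\eta$ and, whenever $\|v\|_*\le1$,

$$\mathbb E[\langle v,x_\omega\rangle^2\mathbf 1_{S^c}]\le\gamma\eta,\qquad \mathbb E[\langle v,x_\omega\rangle^2\mathbf 1_{S}]\le4\eta .$$

Given $t$ and $n\ge t/\eta$, put

$$G=\lceil\ln(1/\gamma)\rceil,\qquad \rho=\frac{t}{10n\eta G},\qquad \sigma^2=5\gamma\rho\eta .$$

Then $\rho\le1$ and

$$\Big(\frac{\rho\eta}4\Big)^2=\frac1{800\gamma G}\cdot\frac{\sigma^2t}{n}. \tag{3}$$

Let $Q$ be the law of a vector that equals $x_\omega$ with probability $\rho$ and $0$ otherwise. In the planted case, define $P$ in the same way, except that a draw with $\omega\in S$ is replaced by $0$ with probability $1-\gamma$. One can sample from $Q$, and compute its mean $\mu_Q$, without knowing $S$.

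**Lemma 5.**

1. *In the flat case, $Q$ has weak variance at most $\sigma^2$.*
2. *In the planted case, $P$ has weak variance at most $\sigma^2$. Moreover, $n\,\mathrm{KL}(Q\|P)\le t/10$ and $\mu_Q-\mu_P=(1-\gamma)\rho\,\mathbb E[x_\omega\mathbf 1_S]$.*
3. *Suppose an estimator has error at most $\rho\eta/4$ with probability at least $1-e^{-t}$, under $Q$ in the flat case and under $P$ in the planted case. Run it on $n$ samples from $Q$. With probability at least $4/5$, the distance $\|\hat\mu-\mu_Q\|$ is at most $\rho\eta/4$ in the flat case and at least $\rho\eta/2$ in the planted case.*

*Proof.* For $\|v\|_*\le1$, the second moment of $\langle v,X\rangle$ is at most $\rho\gamma\eta$ under $Q$ in the flat case. It is at most $\rho\gamma\eta+4\rho\gamma\eta$ under $P$ in the planted case. The formula for the means follows from the definition of $P$.

To bound the divergence, view $P$ and $Q$ as laws on $\Omega$ together with one extra symbol for the zero outcome. The ratio $Q/P$ is $1/\gamma$ on $S$, is $1$ on $S^c$, and is at most $1$ on the extra symbol. Hence $\mathrm{KL}(Q\|P)\le\rho\eta G=t/(10n)$.

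The flat case of the last claim is immediate. In the planted case, Proposition 3 gives $\|\hat\mu-\mu_P\|\le\rho\eta/4$ with probability at least $4/5$, while $\|\mu_Q-\mu_P\|\ge3\rho\eta/4$. ∎

### 3.3 Unique Witnesses

In a planted family, removing a single small set must reduce the variance in every direction. We therefore reduce from *Unique-SAT*, the problem of deciding whether a Boolean circuit with at most one satisfying input is satisfiable.

**Proposition 6** (Valiant and Vazirani, 1986). *There is a randomized polynomial-time map from 3-CNF formulas on $\nu$ variables to circuits on the same variables with two properties. An unsatisfiable formula always yields an unsatisfiable circuit. A satisfiable formula yields a circuit with exactly one satisfying input with probability $\Omega(1/\nu)$.*

Thus $\operatorname{poly}(\nu)$ calls to a bounded-error algorithm for Unique-SAT, on circuits with $\nu$ inputs, decide 3-SAT. We will also use the fact that a circuit can be converted to a 3-CNF formula with the same number of solutions, by adding one variable for each gate.

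## 4. Mean Estimation in Nearly Hilbertian Norms

### 4.1 Results

**Theorem 7.** *There is a family of norms on the spaces $\mathbb R^d$, indexed by strings, whose squares can be evaluated exactly on rational vectors in deterministic polynomial time, and which has the following property.*

*Fix $\varepsilon>0$ and integer functions $t=t(d)\ge7$ and $n=n(d)\ge\sqrt d\,t$ that are polynomially bounded and computable in time $\operatorname{poly}(d)$. Suppose that a polynomial-time estimator satisfies*

$$\Pr\Big[\|\hat\mu-\mu\|^2\le\Psi(d)\,\frac{\sigma^2t}{n}\Big]\ge1-e^{-t}$$

*for every $(1+\varepsilon)$-Hilbertian norm in the family, every $\sigma$, and every distribution in $\mathcal P(\sigma,d)$.*

1. *If $\Psi(d)=O(d^{1/2-\varepsilon})$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *If $\Psi(d)=o(\sqrt d/\log d)$, then rETH is false.*

Since $t$ may be any fixed power of $d$, the conclusions also hold if the estimator is allowed an extra squared error of $\sigma^2\operatorname{poly}(d)/n$.

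The matching upper bound comes from the selection rule of Hsu and Sabato (2016, Section 3.2) followed by one trimming step. Let $\zeta=\ln(ed)$ if $t\ge d$, and let $\zeta=1$ otherwise.

> **Algorithm 1: Metric median followed by trimming**
>
> **Input:** $X_1,\dots,X_n$ and $t,\sigma,d$.
>
> 1. Among the first $36t$ points, find one, $X_\circ$, that is the center of a smallest ball containing more than half of these points.
> 2. Set $p=\sqrt d\,t/(\zeta n)$ and $\tau=\sigma\sqrt{d/p}$.
> 3. Return the average of those remaining points that lie within $\tau+6\sigma\sqrt d$ of $X_\circ$. If there are none, return $X_\circ$.

**Theorem 8.** *There is an absolute constant $C$ such that, for every norm, every distribution in $\mathcal P(\sigma,d)$, and $n\ge C\sqrt d\,t$, Algorithm 1 uses $O(n+t^2)$ norm evaluations and satisfies*

$$\|\hat\mu-\mu\|^2\le\frac{C\sigma^2}{n}\Big(d+\frac{\sqrt d\,t}{\zeta}\Big)$$

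*with probability at least $1-e^{-t}$.*

Thresholding by norm is a familiar device (Catoni and Giulini, 2018). In Euclidean space, Das et al. (2024) obtain a confidence term of the same form, $\sqrt{\operatorname{tr}(\Sigma)\|\Sigma\|_{\rm op}}\,t/n$, for clipped stochastic gradient descent. We include Theorem 8 to show that Theorem 7 is tight.

*Remark (Approximate distances).* Hsu and Sabato (2016, Section 3.3) allow the metric to be known only up to a constant factor. Theorem 7 can be read as a statement about a Hilbert norm that is supplied through a program approximating it within $1+\varepsilon$. The guarantee of Hopkins (2020) does not extend to that setting unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 4.2 Analysis

#### 4.2.1 A Computable Norm That Depends on a Witness

Let $\mathbb F$ be the field of prime order $q$, let $k\le q$ and $\beta$ be positive integers, and let $\varphi$ be a circuit with $\nu\le k\lfloor\log q\rfloor$ inputs. Use the bits of $x\in\{0,1\}^\nu$ as the coefficients of a polynomial $p_x$ over $\mathbb F$ of degree less than $k$. Let $v_x\in\mathbb R^{\mathbb F\times\mathbb F}$ be the indicator of the graph of $p_x$. On this space of dimension $d=q^2$, define

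$$\|c\|^2=4k\beta|c|^2+\max\Big\{4k|c|^2,\ \max_{x:\varphi(x)=1}\langle v_x,c\rangle^2\Big\}. \tag{4}$$

This is a sum of squares of two norms, so it defines a norm. The family in Theorem 7 is indexed by $(q,k,\beta,\varphi)$.

Although (4) refers to the satisfying inputs of $\varphi$, such an input affects the value only when it can be decoded from $c$. Encoding NP witnesses with list-decodable codes is an idea also used by Kumar and Sivakumar (1999).

**Lemma 9.** *The value (4) can be computed in time polynomial in $q$ and the lengths of $\beta$, $\varphi$ and $c$.*

*Proof.* We use the weighted decoding theorem of Guruswami and Sudan (1999); see also Koetter and Vardy (2003). Given nonnegative integer weights $W$ on $\mathbb F\times\mathbb F$, it lists all polynomials $p$ of degree at most $k$ with $\sum_zW(z,p(z))>\sqrt k\,|W|$, in time polynomial in $q$ and the total weight.

Assume $c\ne0$, and rescale so that its largest entry in absolute value is $q$. Let $W=\lceil\max(c,0)\rceil$ entrywise. The weights are at most $q$, and $|W|\le|c|+q\le2|c|$. If $\langle v_x,c\rangle>2\sqrt k\,|c|$, then $\langle v_x,W\rangle>\sqrt k\,|W|$, so $p_x$ is listed. Repeating with $-c$ finds every $x$ with $\langle v_x,c\rangle^2>4k|c|^2$. Evaluate $\varphi$ on these inputs. No other input can change the maximum in (4). ∎

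#### 4.2.2 The Lower Bound

*Proof of Theorem 7.* Let $\varphi$ be an instance of Unique-SAT. Put

$$\beta=\lceil1/\varepsilon\rceil,\qquad\kappa=4k(\beta+1),\qquad\eta=1/q,\qquad\gamma=\kappa/q .$$

We choose $k$ and $q$ below so that $\gamma\le1/4$. Let $v_\star=v_x$ if $x$ satisfies $\varphi$, and let $v_\star=0$ if there is no such $x$. The Hilbert norm $|c|_\circ^2=4k\beta|c|^2+\langle v_\star,c\rangle^2$ satisfies

$$|c|_\circ^2\le\|c\|^2\le(1+1/\beta)|c|_\circ^2 .$$

So (4) is $(1+\varepsilon)$-Hilbertian.

Take $\Omega=\mathbb F\times\mathbb F$, and let $x_\omega$ be the standard basis vectors. Since $\|c\|\le\sqrt\kappa\,|c|+|\langle v_\star,c\rangle|$, every $v$ in the dual unit ball has the form $a+\theta v_\star$ with $|a|^2\le\kappa$ and $|\theta|\le1$.

If $\varphi$ is unsatisfiable, then $\mathbb E\langle v,x_\omega\rangle^2\le\kappa/q^2=\gamma\eta$, so the family is flat. Otherwise, let $S$ be the graph of $p_x$, which has $q$ points. The sum of $v_\omega^2$ is at most $\kappa$ over $S^c$, and at most $(\sqrt\kappa+\sqrt q)^2\le4q$ over $S$. Also $\|\mathbb E[x_\omega\mathbf 1_S]\|=\|v_\star\|/q^2\ge1/q$. So the family is planted.

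Each basis vector has $|x_\omega|_\circ^2\le\kappa$. Hence, under either $Q$ or $P$,

$$\mathbb E\Big\|\frac1m\sum_{i=1}^mX_i-\mu\Big\|^2\le\frac{2\,\mathbb E|X|_\circ^2}{m}\le\frac{2\rho\kappa}m\le\frac{\sigma^2d}m ,$$

because $\sigma^2d=5\rho\kappa$. By Lemma 5, the relevant distribution lies in $\mathcal P(\sigma,d)$ in both cases. The requirement $n\ge t/\eta$ is exactly $n\ge\sqrt d\,t$. By (3) and Lemmas 5 and 9, one run of the estimator decides $\varphi$ with error at most $1/5$, provided that

$$\Psi(q^2)\le\frac{q}{800\,\kappa\lceil\ln q\rceil}. \tag{5}$$

The running time is at most $(q\cdot\operatorname{size}(\varphi))^B$, for a constant $B$ that does not depend on $k$.

For the first claim we may assume $\varepsilon\le1/2$. Take $k=\nu$ and a prime $q$ of order $\nu^{1/\varepsilon}$. The left side of (5) is $O(q^{1-2\varepsilon})$, and the right side is $\Omega(q^{1-\varepsilon}/\log q)$. So (5) holds for large $\nu$, and Proposition 6 gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

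For the second claim, fix any constant $k$ and take a prime $q$ between $2^{\lceil\nu/k\rceil}$ and $2^{\lceil\nu/k\rceil+1}$. Now $\kappa$ is constant, so (5) again holds for large $\nu$. By Proposition 6, 3-SAT is decided in randomized time $2^{B\nu/k}\operatorname{poly}(\nu)$. Since $k$ is arbitrary, rETH fails. ∎

#### 4.2.3 The Upper Bound

We use the following consequence of the inequality of Bousquet (2002). Let $Z$ be the norm of a sum of $m$ i.i.d. centered vectors, each with norm at most $b$ and weak variance at most $\sigma^2$. With $V=m\sigma^2+2b\,\mathbb EZ$,

$$\Pr[Z\ge\mathbb EZ+u]\le\exp\Big(-\frac u{2b}\ln\Big(1+\frac{bu}V\Big)\Big). \tag{6}$$

*Proof of Theorem 8.* Take $C$ large enough that $p\le1/16$ and $m:=n-36t\ge\max\{n/2,6t\}$.

Each observation lies within $\sigma\sqrt{3d}$ of $\mu$ with probability at least $2/3$. By Hoeffding's inequality, more than half of the first $36t$ do so, except with probability $e^{-2t}$. The ball chosen in step 1 then has radius at most $2\sigma\sqrt{3d}$ and contains one of these points. Hence $\|X_\circ-\mu\|\le6\sigma\sqrt d$. Condition on such an $X_\circ$.

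A remaining point is kept whenever $\|X_i-\mu\|\le\tau$, so it is discarded with probability at most $p$. At least $m/2$ points are therefore kept, except with probability $e^{-m/3}\le e^{-2t}$. Let $Y_i=X_i-\mu$ if the point is kept, and let $Y_i=0$ otherwise. Then $\|Y_i\|\le\tau+12\sigma\sqrt d\le4\tau$. Cauchy–Schwarz on the discarded part gives $\|\mathbb EY_i\|\le\sigma\sqrt p$. With $Z=\|\sum_i(Y_i-\mathbb EY_i)\|$, we obtain

$$\|\hat\mu-\mu\|\le2\sigma\sqrt p+2Z/m .$$

Symmetrization and the contraction principle give $\mathbb EZ\le4\,\mathbb E\|\sum_i(X_i-\mu)\|\le4\sigma\sqrt{dn}$.

Apply (6) with $b=8\tau$ and $u=32(bt/\zeta+\sigma\sqrt{dn})$. Comparing $bu$ with each of the two terms of $V$ gives

$$\frac{bu}V\ge\min\Big\{1024\sqrt d,\ 2+16\sqrt{t/(\zeta\sqrt d)}\Big\}.$$

This is always at least $2$. When $t\ge d$ it is at least $8d^{1/8}$, because $\ln(ed)\le4d^{1/4}$. In both cases $\ln(1+bu/V)\ge\zeta/8$, so the probability in (6) is at most $e^{-2t}$.

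Finally, $bt/\zeta=8\sigma n\sqrt p$. The error is thus $O(\sigma\sqrt p+\sigma\sqrt{d/n})$, except with probability $3e^{-2t}\le e^{-t}$. ∎

## 5. Row Selection

In Section 4 the circuit was built into the norm. We now fix the norm and place the whole instance in the data.

### 5.1 Results

**Theorem 10.** *Fix a positive integer $C$. Consider distributions on nonnegative $M\times K$ matrices with $\|X\|_{\infty,1}\le1$ and weak variance at most $\sigma^2$. Suppose that a polynomial-time algorithm, for all such distributions and all $t\ge(MK)^C$ and $n\ge(MK)^Ct$, achieves a fixed one of the following guarantees with probability at least $1-e^{-t}$:*

$$\text{(a)}\quad L(\hat w)-L_\star\le\Psi\sigma\sqrt{t/n},\qquad\qquad\text{(b)}\quad\|\hat\mu-\mu\|_{\infty,1}\le\Psi\sigma\sqrt{t/n}.$$

1. *If $\Psi$ is a constant, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *If $\Psi=2^{(\log MK)^{1-\varepsilon}}$ for some $\varepsilon>0$, then every problem in $\mathsf{NP}$ has a randomized quasi-polynomial-time algorithm.*

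Theorem 1 follows, since $t$ dominates any given polynomial in $MK$ when $C$ is large.

The proof uses a probabilistically checkable proof with low error, in which agreement on any symbol other than the intended one is unlikely. The ingredients are known. The arithmetization and the use of curves follow Babai et al. (1991) and Arora et al. (1998). The list-decoding formulation and the composition follow Moshkovitz and Raz (2010) and Dinur and Harsha (2013). Canonical proofs for unique witnesses appear in Dinur et al. (2019), and the collision value used below is that of Dinur and Steurer (2014). The usual soundness statements concern only unsatisfiable instances or decoded symbols. We need control of every proof symbol on satisfiable instances, so we give the construction in full.

### 5.2 Analysis

An *agreement system* consists of a finite set $\mathcal Z$ of points, a finite set $T$ of slots, an alphabet $\mathbb F$ of size $q$, and a random *row* $U$ with finitely many values. Each row carries a map $T\to\mathcal Z$, also written $U$, and a set $\mathcal A_U$ of *labels*, which are functions $T\to\mathbb F$. For an independent uniform slot $s$, we require $U(s)$ to be uniform on $\mathcal Z$.

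A selection $w$ picks one label $w_U\in\mathcal A_U$ in each row. A *partial* selection may leave rows blank, and a blank row agrees with no symbol.

The system is *$\gamma$-sound* if, for every selection $w$ and every $g:\mathcal Z\to\mathbb F$,

$$\Pr[w_U(s)=g(U(s))]\le\gamma .$$

It is *$\gamma$-canonical* if there is $f_\star:\mathcal Z\to\mathbb F$ such that $f_\star\circ U\in\mathcal A_U$ for all rows and, for every $w$ and $g$,

$$\Pr[w_U(s)=g(U(s))\ne f_\star(U(s))]\le\gamma .$$

#### 5.2.1 An Algebraic Encoding

We use the low-degree test in the following standard list form. Appendix A derives it from the theorem of Arora and Sudan (2003).

**Proposition 11.** *There is an absolute constant $C_0$ such that the following holds when $0<\epsilon\le1/4$ and $|\mathbb F|\ge(mD/\epsilon)^{C_0}$. For every $g:\mathbb F^m\to\mathbb F$ there is a set $\mathcal L_0$ of at most $\epsilon^{-C_0}$ polynomials of total degree at most $D$ with this property. For every family $(h_{a,b})_{a,b\in\mathbb F^m}$ of univariate polynomials of degree at most $D$, and uniform $a,b,s$,*

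$$\Pr\big[h_{a,b}(s)=g(a+sb)\notin\{f(a+sb):f\in\mathcal L_0\}\big]\le\epsilon .$$

**Lemma 12.** *There is an absolute constant $C_1$ such that the following holds. Let $\psi$ be a 3-CNF formula on $\nu\ge4$ variables, let $0<\gamma\le1/4$, and let $\mathbb F$ have prime order $q\ge(\log\nu/\gamma)^{C_1}$. There are $m=O(\log\nu/\log\log\nu)$ and $D=O(\log^2\nu)$, depending only on $\nu$, and a function $f_x:\mathbb F^m\to\mathbb F$ for each satisfying assignment $x$.*

*For each list $R$ of at most $\lceil\log\nu\rceil$ variables there is an agreement system with points $\mathbb F^m$, slots $T=(\mathbb F\setminus[D])\times\mathbb F$, and $q^{3m}$ equally likely rows. Its labels are bivariate polynomials of degree at most $D^2$, and each label has a read-out in $\mathbb F^R$. Moreover:*

1. *If $x$ satisfies $\psi$, then $f_x\circ U\in\mathcal A_U$, with read-out $x_R$.*
2. *For each $g:\mathbb F^m\to\mathbb F$ there is a set $\mathcal L(g)$ of at most $\gamma^{-C_1}$ satisfying assignments, independent of $R$, such that every partial selection satisfies*
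$$\Pr\big[w_U(s)=g(U(s))\ \text{ and }\ w_U\notin\{f_x\circ U:x\in\mathcal L(g)\}\big]\le\gamma .$$
3. *For a given row, time $\operatorname{poly}(\nu,q)$ suffices to compute its map and a circuit of size $\operatorname{poly}(\log\nu,\log q)$ that tests membership in $\mathcal A_U$ from the coefficients of a polynomial.*

*Proof.* **Encoding.** Put

$$h=\lceil\log\nu\rceil,\quad H=\{0,\dots,h-1\},\quad a=\lceil\log\nu/\log h\rceil,\quad k=3a+3,\quad m=k+1,\quad D=3mh .$$

Add variables that are forced to be $0$, so that the variables are indexed by $H^a$. Write $z=(u_1,u_2,u_3,e_1,e_2,e_3)\in\mathbb F^k$ with $u_j\in\mathbb F^a$. Represent the clause "$x_{u_j}=e_j$ for some $j\in[3]$" by this point. Add the clause $(u,u,u,0,1,1)$ for each $u\in H^a$; it forces a field-valued $x_u$ to be Boolean. Let $\chi$ be the polynomial with individual degrees below $h$ that equals $1$ at the clauses and $0$ elsewhere on $H^k$.

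Let $(\ell_y)_{y\in H}$ be the Lagrange basis for $H$, and define

$$(I_iF)(z)=\sum_{y\in H}\ell_y(z_i)\,F(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_k).$$

This is reduction modulo $\prod_{y\in H}(z_i-y)$, so it does not increase total degree. Let $(\ell'_j)$ be the Lagrange basis for $\{0,\dots,k+1\}$.

For a polynomial $f(z_0,z)$ on $\mathbb F^m$, write $B_j=f(j,\cdot)$ for $0\le j\le k$, and $A=f(k+1,\cdot)$. Consider the identities

$$\begin{aligned}
&A(z)=A(u_1,0),\qquad A=I_iA\quad(i\in[a]),\\
&B_0(z)=\chi(z)\prod_{j=1}^3\big(A(u_j,0)-e_j\big),\qquad B_i=I_iB_{i-1}\quad(i\in[k]),\\
&f(z_0,z)=\sum_{j=0}^{k+1}\ell_j'(z_0)f(j,z),\\
&B_k=0 .
\end{aligned}\tag{7}$$

The first line says that $A$ is the interpolant of some $x:H^a\to\mathbb F$. The next two lines then determine $f$ uniquely from $x$, with degree at most $2kh+k+1\le D$. The polynomial $B_k$ interpolates $B_0$ on $H^k$. So the last line holds exactly when $x$ satisfies every clause. The solutions of (7) are therefore in bijection with the satisfying assignments, and we call them $f_x$.

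If $f$ has degree at most $D$ and is not a solution, then one of the identities fails by a nonzero polynomial of degree at most $4D$. By the Schwartz–Zippel lemma, $f$ satisfies (7) at a uniform point $\xi\in\mathbb F^m$ with probability at most $4D/q$.

**Rows and labels.** Checking (7) at $\xi$ uses at most $k+6+(a+k)h$ values of $f$. Reading $x_R$ uses at most $h$ more, namely $A(u,0)$ for $u\in R$. The total is at most $D$. List the locations as $\xi_1,\dots,\xi_D$, with repetitions if necessary.

A row is a uniform triple $(\xi,\xi',\xi'')\in(\mathbb F^m)^3$. Let $\Gamma$ be the curve of degree at most $D$ with $\Gamma(0)=\xi'$ and $\Gamma(j)=\xi_j$ for $j\in[D]$. The map of the row is

$$U(s_1,s_2)=\Gamma(s_1)+s_2\xi''.$$

For fixed $\xi$ and $s_1\notin[D]$, the map $\xi'\mapsto\Gamma(s_1)$ is a bijection. In particular, $U(s)$ is uniform.

A label is a polynomial $\lambda(s_1,s_2)$ of total degree at most $D^2$ and of degree at most $D$ in $s_2$. Its values $\lambda(j,0)$, used in place of $f(\xi_j)$, are required to pass the check at $\xi$. Its read-out consists of the values that stand for $A(u,0)$, $u\in R$. Claim 1 is immediate. Claim 3 follows by building into the circuit the coordinates of $\xi$ and the values of $\chi$ and the Lagrange polynomials there.

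**Soundness.** Apply Proposition 11 to $g$ with $\epsilon=\gamma/2$, and let $\mathcal L(g)=\{x:f_x\in\mathcal L_0\}$. Fix a partial selection $w$.

Conditionally on $\xi$ and $s_1$, the pair $(\Gamma(s_1),\xi'')$ is uniform and determines the row. The polynomials $w_U(s_1,\cdot)$, with zero in blank rows, thus form a family as in Proposition 11. So, except with probability $\gamma/2$, agreement with $g$ implies $w_U(s)=f(U(s))$ for some $f\in\mathcal L_0$.

Fix $f\in\mathcal L_0$. If $w_U\ne f\circ U$, these two polynomials agree on at most a fraction $D^2/(q-D)$ of the slots. If $w_U=f\circ U$, then $f$ passes the check at $\xi$. This has probability at most $4D/q$ unless $f$ is some $f_x$. The probability in claim 2 is therefore at most

$$\frac\gamma2+\Big(\frac2\gamma\Big)^{C_0}\Big(\frac{D^2}{q-D}+\frac{4D}q\Big),$$

which is at most $\gamma$ when $C_1$ is large enough. ∎

We always take $q$ to be the smallest admissible prime. If $\psi$ has no solution, the system of Lemma 12 is $\gamma$-sound. If $\psi$ has exactly one solution $x$, the system is $\gamma$-canonical with $f_\star=f_x$. For constant $\gamma$ there are polynomially many rows, but there may be quasi-polynomially many labels. A second use of the lemma reduces the number of labels.

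#### 5.2.2 Composition

**Lemma 13.** *Fix $\gamma\in(0,1/4]$. Given a 3-CNF formula $\varphi$ with at most one solution, one can list an agreement system in polynomial time, including all its labels. The system is $\gamma$-sound if $\varphi$ is unsatisfiable and $\gamma$-canonical otherwise.*

*Proof.* Choose the constants

$$r=\lceil3/\gamma\rceil,\qquad\gamma_2=\gamma/3,\qquad J=\lceil\gamma_2^{-C_1}\rceil,\qquad\gamma_1=\gamma/(3r^2J^2).$$

Apply Lemma 12 to $\varphi$, which has $\nu$ variables, with error $\gamma_1$ and empty $R$. Call the result the *outer* system. It has $\operatorname{poly}(\nu)$ rows, and its alphabet has size $q_1=\operatorname{polylog}\nu$. If $\varphi$ has the solution $x$, call $f_x\circ U$ the *honest* label of the row $U$. If $\varphi$ has no solution, no label is honest.

For each outer row $U$, claim 3 gives a 3-CNF formula $\psi_U$ of size $\operatorname{polylog}\nu$ whose solutions are in bijection with $\mathcal A_U$. We identify these solutions with the labels. For each of the at most $q_1^2$ slots $s$, include a list $R_s$ of variables forced to hold the bits of the label's value at $s$. Add variables forced to $0$ so that all the $\psi_U$ have the same number $\nu_2\ge q_1$ of variables. Then $|R_s|\le\lceil\log\nu_2\rceil$.

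Apply Lemma 12 to $\psi_U$ and $R_s$ with error $\gamma_2$. These *inner* systems share their alphabet, their point set $\mathcal Z_2$, and their slot set $T_2$. Write $f^U_y$ for the inner encoding of $y\in\mathcal A_U$.

**The composed system.** Its points are the pairs $(U,z')$ with $U$ an outer row and $z'\in\mathcal Z_2$. A row is drawn as follows.

1. Draw a uniform outer point $z$.
2. Draw outer row–slot pairs $(U_i,s_i)$, $i\in[r]$, independently, each conditioned on $U_i(s_i)=z$.
3. Draw independent rows $V_i$ of the inner systems for $(\psi_{U_i},R_{s_i})$.

A label is a tuple $(\lambda_1,\dots,\lambda_r)$ of labels of $V_1,\dots,V_r$ that all have the same read-out. A slot is a pair $(i,s')\in[r]\times T_2$. It maps to the point $(U_i,V_i(s'))$, and the label assigns it the symbol $\lambda_i(s')$. This point is uniform, since $U_i$ is uniform and $V_i(s')$ is uniform given $(U_i,s_i)$.

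Because $r$ is constant, there are $\operatorname{poly}(\nu)$ rows, each with at most $2^{(\log\log\nu)^{O(1)}}$ labels. So the system can be listed in polynomial time.

If $\varphi$ has the solution $x$, set $f_\star(U,z')=f^U_{y}(z')$, where $y$ is the honest label of $U$. The restriction of $f_\star$ to a composed row is a label, since all $r$ read-outs encode $f_x(z)$.

**Soundness.** Fix a selection and a function $g$ on the composed points. Let $\mathcal L_U=\mathcal L(g(U,\cdot))$, a set of at most $J$ outer labels of $U$. Let $\mathcal L_U'$ be this set with any honest label removed.

We first show that, for $i\ne i'$,

$$\Pr\big[y(s_i)=y'(s_{i'})\text{ for some }y\in\mathcal L'_{U_i},\ y'\in\mathcal L'_{U_{i'}}\big]\le J^2\gamma_1 . \tag{8}$$

For $j\in[J]$, let $w^j$ be the outer partial selection that picks the $j$th member of each $\mathcal L_U'$. It never picks an honest label. Since $\varphi$ has no other solutions, claim 2 of Lemma 12 shows that $w^j$ agrees with any function on the outer points with probability at most $\gamma_1$.

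Now fix $j'$. For each outer point $z$, draw an independent pair $(U,s)$ conditioned on $U(s)=z$. Put $g'(z)=w^{j'}_U(s)$, or $g'(z)=0$ if that row is blank. Averaging the preceding bound over $g'$ gives $\Pr[w^j_{U_i}(s_i)=w^{j'}_{U_{i'}}(s_{i'})]\le\gamma_1$. Summing over $j$ and $j'$ proves (8).

Let $(\lambda_1,\dots,\lambda_r)$ be the selected label of a random composed row. Call an index $i$ *false* if $\lambda_i=f_y^{U_i}\circ V_i$ for some $y\in\mathcal L'_{U_i}$. In that case the common read-out encodes $y(s_i)$. By (8), there are two false indices with probability at most $r^2J^2\gamma_1=\gamma/3$. The index of a uniform slot is therefore false with probability at most $1/r+\gamma/3\le2\gamma/3$.

Next, condition on $i$ and on all parts of the row except $V_i$. Then $V_i\mapsto\lambda_i$ is an inner selection. By claim 2, with probability at most $\gamma/3$ the slot agrees with $g$ while $\lambda_i$ is not of the form $f_y^{U_i}\circ V_i$ with $y\in\mathcal L_{U_i}$.

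Outside these two events, agreement with $g$ forces $\lambda_i=f_y^{U_i}\circ V_i$ with $y$ honest. If $\varphi$ is unsatisfiable, this is impossible. Otherwise, it means that the symbol is that of $f_\star$. ∎

#### 5.2.3 From Agreement to Loss Matrices

*Proof of Theorem 10.* Let $\varphi$ be a 3-CNF instance of Unique-SAT on $\nu$ variables. Take an agreement system that is $\gamma$-sound if $\varphi$ is unsatisfiable and $\gamma$-canonical otherwise; we specify it at the end. If some row has no label, then $\varphi$ is unsatisfiable and we stop. Otherwise, repeat labels so that each of the $M$ rows has exactly $K$.

Let $\Omega=\mathcal Z\times\mathbb F$ and $\eta=1/q$. For $\omega=(z,b)$, define a nonnegative matrix by

$$x_\omega(U_0,\lambda)=\Pr[\,U=U_0\text{ and }\lambda(s)=b\mid U(s)=z\,].$$

The loss of a selection $w$ on this matrix is

$$p_w(z,b)=\Pr[\,w_U(s)=b\mid U(s)=z\,].$$

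For each $z$, this is a probability vector in $b$. In particular, $\|x_\omega\|_{\infty,1}=\max_wp_w(\omega)\le1$.

Draw $g(z)$ from $p_w(z,\cdot)$, independently for each $z$, and average the defining inequality of the system. This gives

$$\mathbb E_z\sum_bp_w(z,b)^2\le\gamma\ \ \text{(sound case)},\qquad\mathbb E_z\sum_{b\ne f_\star(z)}p_w(z,b)^2\le\gamma\ \ \text{(canonical case)}. \tag{9}$$

An extreme point $v$ of the dual unit ball has a single entry $\pm1$ in each row. If $w$ records the positions of these entries, then $|\langle v,x_\omega\rangle|\le p_w(\omega)\le1$. The second moments in Definition 4 are convex in $v$, so it suffices to bound them at extreme points.

By (9), the family is flat in the sound case. In the canonical case, let $S$ be the graph of $f_\star$. The selection $w^\star_U=f_\star\circ U$ has $p_{w^\star}=\mathbf 1_S$, so $\|\mathbb E[x_\omega\mathbf 1_S]\|_{\infty,1}\ge\eta$. Together with (9), this shows that the family is planted.

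Take $t=7(MK)^C$ and $n=q(MK)^Ct$, and suppose that

$$\Psi^2\le\frac1{800\gamma G}. \tag{10}$$

By (3), the promised error is at most $\rho\eta/4$. Under guarantee (b), Lemma 5 then decides $\varphi$.

Under guarantee (a), run the algorithm on $n$ samples from $Q$. Accept if the collision value $\mathbb E_z\sum_bp_{\hat w}(z,b)^2$ exceeds $1/4$. By (9), this never happens when $\varphi$ is unsatisfiable.

Suppose $\varphi$ is satisfiable, and let $\alpha(w)=\mathbb E_z\,p_w(z,f_\star(z))$. Every selection has expected loss $\rho\eta$ under $Q$. So under $P$,

$$L(w)=\rho\eta\big(1-(1-\gamma)\alpha(w)\big),\qquad L(w)-L_\star=(1-\gamma)\rho\eta\,(1-\alpha(w)).$$

By Proposition 3 and Lemma 5, with probability at least $4/5$ the output has excess loss at most $\rho\eta/4$ with respect to $P$. Then $\alpha(\hat w)\ge2/3$, so the collision value is at least $4/9$ and we accept.

It remains to choose the system. For the first claim, take a constant $\gamma$ satisfying (10) and use Lemma 13. The whole reduction runs in polynomial time.

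For the second claim, use Lemma 12 directly with $\gamma=2^{-\lceil\log\nu\rceil^B}$. There is an absolute constant $C_2$ such that $\log(qMK)\le(\log\nu)^{B+C_2}$ for large $\nu$, so the reduction takes quasi-polynomial time. Choose $B$ with $(B+C_2)(1-\varepsilon)<B$. Then (10) holds for large $\nu$.

In both cases, Proposition 6 completes the proof. ∎

## 6. An Application to Contaminated Samples

Suppose the sample comes from $(1-\eta)P_0+\eta P_1$, where $P_0$ has weak variance at most $\sigma^2$ and $P_1$ is arbitrary. With unlimited computation and polynomially many samples, the mean of $P_0$ can be estimated to within $O(\sigma\sqrt\eta)$ in any norm (Steinhardt et al., 2018). In this model, hardness appears already at constant confidence.

**Corollary 14.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no constant $C$ and polynomial-time algorithm that, given $\sigma^2$, $\eta$ and $\operatorname{poly}(MK,1/\eta)$ such samples, estimates the mean of $P_0$ to within $C\sigma\sqrt\eta$ in $\|\cdot\|_{\infty,1}$ with probability $2/3$.*

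*Proof.* Use the family of Section 5.2.3, with a constant $\gamma\le1/4$ such that $C\sqrt{2\gamma}\le1/5$. Give the algorithm copies of $x_\omega$, and set $\sigma^2=2\gamma\eta\le1/4$. Let $\bar\mu=\mathbb Ex_\omega$.

In the flat case, take both $P_0$ and $P_1$ to be the law of $x_\omega$. A successful output is within $\eta/5$ of $\bar\mu$.

In the planted case, let $P_0$ and $P_1$ be the conditional laws on $S^c$ and $S$. Under $P_0$, every functional in the dual unit ball has second moment at most $\sigma^2$, so the mean satisfies $\|\mu_0\|_{\infty,1}\le1/2$. Hence $\bar\mu-\mu_0=\mathbb E[x_\omega\mathbf 1_S]-\eta\mu_0$ has norm at least $\eta/2$. A successful output is then at distance at least $3\eta/10$ from $\bar\mu$. The distance to $\bar\mu$ thus decides Unique-SAT. ∎

## 7. A Comparison of Guarantees

Table 1 places the bounds of Section 4 among the known guarantees for mean estimation.

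| Method or bound | Norms | Time | Squared error, in units of $\sigma^2/n$ |
|---|---|---|---|
| Hsu and Sabato (2016) | efficiently computable | polynomial | $d\,t$ |
| Cherapanamjeri et al. (2020), refining Lugosi and Mendelson (2019b) | dual ball with a separation oracle | polynomial in the input and $e^t$ | $d+t$ |
| Hopkins (2020) | Euclidean | polynomial | $d+t$ |
| Theorem 8 | efficiently computable | polynomial | $d+\sqrt d\,t/\zeta$ |
| Theorem 7, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | $(1+\varepsilon)$-Hilbertian | polynomial | not $O(d^{1/2-\varepsilon}t)$ |
| Theorem 7, under rETH | $(1+\varepsilon)$-Hilbertian | polynomial | not $o(\sqrt d\,t/\log d)$ |

*Table 1: Guarantees over $\mathcal P(\sigma,d)$ at confidence $1-e^{-t}$, for $n\ge C\sqrt d\,t$, up to constant factors.*

For $t\le\sqrt d$, Algorithm 1 already attains (1). By Theorem 7, attaining (1) is NP-hard when $t=\lceil d^{c}\rceil$ for any fixed $c>1/2$. In this range of sample sizes, the transition therefore occurs at $\log(1/\delta)\approx\sqrt d$.

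The lower bounds for clean data all concern failure probabilities that are exponentially small in a power of the dimension. Some such restriction is necessary, since the second method in the table runs in polynomial time when $1/\delta$ is polynomial.

The gap is purely computational. It differs from the statistical departures from Gaussian rates that can occur in non-Euclidean norms (Aden-Ali et al., 2026), because the class $\mathcal P(\sigma,d)$ already accounts for the expected error of the sample mean.

## 8. Conclusion

We have shown that sub-Gaussian confidence can be NP-hard to attain in problems where empirical risk minimization is trivial and the data are clean. For mean estimation in arbitrary efficiently computable norms, a metric median followed by one trimming step has the best rate available in polynomial time, under standard worst-case assumptions.

Several questions remain. For row selection we exclude constant and almost polynomial factors, but we do not determine the exact gap. The reductions also do not cover $\ell_p$ norms with fixed $p>2$, or covariance estimation in the spectral norm. For mean estimation in any efficiently computable norm, Lemma 5 reduces the task to constructing flat and planted families that are hard to tell apart.

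## Appendix A. Proof of Proposition 11

We use the low-degree test of Arora and Sudan (2003) in the following weak form; Harsha et al. (2024) prove a stronger version. There is an absolute constant $c_0$ such that, if $\epsilon\le1/4$, $q=|\mathbb F|\ge(mD/\epsilon)^{c_0}$, and

$$\Pr_{a,b,s}[h_{a,b}(s)=g(a+sb)]\ge\epsilon$$

for some univariate polynomials $h_{a,b}$ of degree at most $D$, then a polynomial of total degree at most $D$ agrees with $g$ on at least a fraction $\epsilon^{c_0}$ of $\mathbb F^m$. Parametrizing the lines does not change the best achievable agreement, and the case $b=0$ has probability $q^{-m}\le\epsilon/2$.

Let $\theta=\epsilon^{c_0}/2$. Let $\mathcal L_0$ consist of all polynomials of degree at most $D$ that agree with $g$ on at least a fraction $\theta$ of the points. For large $C_0$, two distinct such polynomials agree on at most a fraction $D/q\le\theta^2/9$. If there were $j=\lfloor2/\theta\rfloor+1$ of them, inclusion–exclusion would give

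$$1\ge j\theta-\frac{j^2\theta^2}{18}>\frac32 .$$

So $|\mathcal L_0|\le2/\theta\le\epsilon^{-C_0}$.

Let $E$ be the set of points at which $g$ agrees with a member of $\mathcal L_0$. Form $g'$ by replacing the values of $g$ on $E$ with independent uniform symbols. A fixed polynomial agrees with $g'$ on at least $\theta q^m$ points of $E$ with probability at most $(e/(\theta q))^{\theta q^m}\le2^{-\theta q^m}$. There are at most $q^{(D+1)^m}$ polynomials of degree at most $D$, and $(D+1)^m\log q<\theta q^m$ for large $C_0$. We may therefore fix $g'$ so that every such polynomial agrees with it on fewer than $\theta q^m$ points of $E$.

Suppose some family $(h_{a,b})$ violated the proposition. Since $g'=g$ outside $E$, this family would agree with $g'$ with probability more than $\epsilon$. Some polynomial $f$ of degree at most $D$ would then agree with $g'$ on at least $2\theta q^m$ points, and hence with $g$ on more than $\theta q^m$ points outside $E$. But then $f\in\mathcal L_0$, so those points belong to $E$, a contradiction. ∎
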